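# A Short Proof of Weak Convergence for Estimated Upward Rank Mobility Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Lai, Shih, and Chen (2025) that the distribution regression estimator of the upward rank mobility curve converges weakly to a Gaussian process. The two sample quantiles and the regression coefficient solve one finite system of equations. We show that the population version of this system factors exactly through a triangular matrix that is invertible everywhere, not only near the true value. Inverting it gives consistency, the rate, and the influence function together. The proof uses no limit theory for distribution regression or sample quantiles, no functional delta method, and no concavity of the likelihood.

## 1 Introduction

A basic question about intergenerational mobility is how often children rank above their parents in the income distribution. Bhattacharya and Mazumder (2011) study this probability within parental income classes. Lai, Shih, and Chen (2025) condition on a single parental rank instead, and estimate the resulting curve by evaluating a distribution regression (Foresi and Peracchi, 1995) at two sample quantiles. Their main theorem is a functional central limit theorem for this estimator.

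Their proof splits the error into three terms and imports a limit theory for each. The regression term is handled by Corollary 5.4 of Chernozhukov, Fernández-Val, and Melly (2013), which rests on Hadamard differentiability of the solution map of a continuum of estimating equations. The two quantile terms require stochastic equicontinuity of the fitted conditional distribution process and the functional delta method.

This paper replaces these ingredients with one identity. The expected score of a binary regression is a weighted average of the gap between the modeled and true probabilities. That gap vanishes at the true parameter, so we can apply the fundamental theorem of calculus to the gap alone and leave the weight undifferentiated. The resulting matrix is positive definite at every parameter value. Adding the two quantile equations makes it block triangular. It therefore suffices to know that the estimator is bounded, which follows by counting observations in finitely many cells. The only limit theorems used are the law of large numbers for those counts, the bracketing central limit theorem, and the continuous mapping theorem.

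Our argument is related to the theory of indexed Z-estimators. The closest direct treatment we know is Portier (2015), who proves uniform consistency from a separation condition, then obtains a rate from a local expansion, and then linearizes. Cattaneo, Feng, and Shigida (2024) also prove consistency first, and Kato (2009) relies on convexity. Here there is no separate argument for consistency or for the rate, and the quantiles need no treatment of their own.

Several of our devices are classical. Stacking the equations of a multistep estimator follows Newey (1984). Evaluating an empirical process at the estimator follows Huber (1967) and Pakes and Pollard (1989), and the brackets are built as in Andrews (1994). Global invertibility of unweighted estimating equations for generalized linear models is used by Chen, Hu, and Ying (1999) and, through an integrated Jacobian, by Filippi et al. (2010). The boundedness step is a uniform version of the overlap condition of Silvapulle (1981). Our contribution is to combine these through an exact factorization that covers the weighted score and both quantiles.

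Section 2 states the theorem and compares its hypotheses with the original ones. Section 3 concludes, and Appendix A contains the proof.

## 2 Upward Rank Mobility Curves

### 2.1 Definition

Write $Y_0$ for the parent's income and $Y_1$ for the child's. The variable $Y_j$ has support $\mathcal Y_j$, distribution function $F_j$, density $f_j$, and quantile function $Q_j$. The conditional distribution function and density of $Y_1$ given $Y_0$ are $F_{1|0}$ and $f_{1|0}$. For $0<s<1$ and $0\le\tau<1-s$, the upward rank mobility curve is

$$
u(\tau,s)=\Pr\big(F_1(Y_1)>s+\tau\mid F_0(Y_0)=s\big)=1-F_{1|0}\big(Q_1(s+\tau)\mid Q_0(s)\big).
$$

### 2.2 Distribution Regression-Based Estimator

Let $(Y_{i0},Y_{i1})$, $i=1,\dots,n$, be independent copies of $(Y_0,Y_1)$. Let $\widehat F_j$ be the empirical distribution functions and $\widehat Q_j(t)=\inf\{y:\widehat F_j(y)\ge t\}$. Let $P$ be a vector of $d$ polynomials.

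By a *link* we mean a distribution function $\Lambda$ on $\mathbb R$ with a positive, continuously differentiable density $\lambda$. The logit, probit, complementary log-log, and Cauchy links all qualify. Let $\widehat\theta(y)$ be any maximizer over $b\in\mathbb R^d$ of

$$
L_n(b,y)=\frac1n\sum_{i=1}^n\Big[1\{Y_{i1}\le y\}\ln\Lambda(P(Y_{i0})^\top b)+1\{Y_{i1}>y\}\ln\big(1-\Lambda(P(Y_{i0})^\top b)\big)\Big],
$$

with an arbitrary value if there is none. The estimator is

$$
\widehat u^{\mathrm{DR}}(\tau,s)=1-\Lambda\Big(P(\widehat Q_0(s))^\top\widehat\theta\big(\widehat Q_1(s+\tau)\big)\Big).
$$

### 2.3 Asymptotic Properties

**Assumption 1.**

(i) The supports $\mathcal Y_0$ and $\mathcal Y_1$ are compact intervals.

(ii) The density $f_j$ is continuous and positive on $\mathcal Y_j$ for $j=0,1$.

(iii) The conditional density $f_{1|0}$ is continuous on $\mathcal Y_1\times\mathcal Y_0$.

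(iv) The entries of $P$ are linearly independent.

Put $w=\lambda/(\Lambda(1-\Lambda))$, and abbreviate $t=s+\tau$, $q_0=Q_0(s)$, and $q_1=Q_1(t)$. For $K\subseteq\mathcal Y_1$, define

$$
\mathcal T_K=\{(\tau,s):0<s<1,\ 0\le\tau<1-s,\ q_1\in K\}.
$$

**Theorem 1.** *Let Assumption 1 hold and let $K\subseteq\mathcal Y_1$ be a compact interval of positive length. Suppose that*

$$
F_{1|0}(y_1\mid y_0)=\Lambda\big(P(y_0)^\top\theta(y_1)\big)\qquad\text{for all }y_1\in K,\ y_0\in\mathcal Y_0. \tag{1}
$$

*Then $\theta$ is continuously differentiable on $K$ and, uniformly on $\mathcal T_K$,*

$$
\sqrt n\big(\widehat u^{\mathrm{DR}}(\tau,s)-u(\tau,s)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi(\tau,s,Y_{i1},Y_{i0})+o_p(1). \tag{2}
$$

*This process converges weakly in $\ell^\infty(\mathcal T_K)$ to a tight zero-mean Gaussian process $\Psi$ with the same covariance function as $\psi$. Here*

$$
\psi(\tau,s,Y_1,Y_0)=-\lambda\big(P(q_0)^\top\theta(q_1)\big)\Big\{P(q_0)^\top\psi_\theta+P(q_0)^\top\theta'(q_1)\,\psi_1+P'(q_0)^\top\theta(q_1)\,\psi_0\Big\},
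$$

*where, with $V=P(Y_0)$,*

$$
\psi_0=\frac{s-1\{Y_0\le q_0\}}{f_0(q_0)},\qquad \psi_1=\frac{t-1\{Y_1\le q_1\}}{f_1(q_1)},
$$

$$
\psi_\theta=H(q_1)^{-1}\big(1\{Y_1\le q_1\}-\Lambda(V^\top\theta(q_1))\big)\,w(V^\top\theta(q_1))\,V,
$$

$$
H(y)=\mathrm E\big[w(V^\top\theta(y))\,\lambda(V^\top\theta(y))\,VV^\top\big].
$$

Theorem 1 of Lai, Shih, and Chen (2025) is the case $K=\mathcal Y_1$, with the same influence function. Their eigenvalue bound on $H$ implies Assumption 1(iv), and their moment condition is automatic. Two remarks explain the other differences in formulation.

**Remark 1 (the interval $K$).** At the right endpoint of $\mathcal Y_1$ we have $F_{1|0}=1$, whereas $\Lambda<1$. Read literally, the original hypothesis that (1) holds on all of $\mathcal Y_1$ can therefore never be met. We prove the result for every $K$ so that it has content, in line with the exclusion of tail regions by Chernozhukov et al. (2013). For example, let $Y_0$ be uniform on $[0,1]$, let $\Lambda$ be the logit link, and let $P(y_0)=(1,y_0,y_0^2)^\top$. The model

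$$
F_{1|0}(y_1\mid y_0)=\frac{y_1e^{\gamma y_0}}{1-y_1+y_1e^{\gamma y_0}},\qquad 0\le y_1\le1,
$$

satisfies the hypotheses for every compact interval $K\subset(0,1)$.

The same example shows that assuming (1) on the whole interior of $\mathcal Y_1$ does not give uniformity over all $(\tau,s)$. Take $\gamma=0$ and $t=1-1/n$. Exactly one observation $i$ has $Y_{i1}>\widehat Q_1(t)$, and for small $\varepsilon>0$ the quadratic $(y_0-Y_{i0})^2-\varepsilon$ separates it from the others. The likelihood then has the unattained supremum zero. With probability $1-1/n$, the rank $s=\widehat F_0(Y_{i0})$ is at most $t$. At that rank the estimate tends to $1$ along every maximizing sequence, while $u=1/n$.

**Remark 2 (regularity).** We make explicit three conditions that the original argument uses implicitly.

First, the original statement does not define a link. The result it cites is for logit and probit, both of which are covered here. Second, interval supports correspond to the strict monotonicity of $F_j$ assumed there in deriving the estimator.

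Third, the original assumption asks for continuity of $F_j$, whereas continuity of $f_j$ is needed. For $f_1$ this follows from Assumption 1(iii). For $f_0$ it cannot be dropped. In the example above, take $\gamma\ne0$ and let $f_0$ equal different positive constants $f_-$ and $f_+$ to the left and right of $q_0$. Then $\sqrt n(\widehat Q_0(s)-q_0)$ converges to $\xi^+/f_+-\xi^-/f_-$ with $\xi\sim N(0,s(1-s))$. This variable has nonzero mean, while the other two contributions remain centered, so the limit of the estimator is not centered.

## 3 Conclusion

The estimated mobility curve is a smooth function of the solution of $d+2$ equations. Once that solution is known to be bounded, a single exact identity expresses its error through an ordinary empirical process. The three terms of the influence function then come from solving a triangular linear system.

## Appendix A: Proofs

Probabilities are outer probabilities where necessary, and $\|\cdot\|$ is the Euclidean norm. We use the following textbook result (Ossiander, 1987; van der Vaart, 1998, Theorem 19.5; for the last assertion, van der Vaart and Wellner, 1996, Section 2.1.2).

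**Bracketing central limit theorem.** *Let $\mathcal G$ be a class of square-integrable functions of $(Y_0,Y_1)$. Suppose it can be covered by $N(\delta)$ brackets $\{g:g_-\le g\le g_+\}$ with $\|g_+-g_-\|_{L^2}\le\delta$, where $\int_0^1\sqrt{\ln N(\delta)}\,d\delta<\infty$. Then $g\mapsto n^{-1/2}\sum_i(g(Y_{i0},Y_{i1})-\mathrm Eg)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight zero-mean Gaussian process with covariance $\mathrm{Cov}(g,\tilde g)$. If $\delta_n\to0$, its increments over pairs with $\|g-\tilde g\|_{L^2}\le\delta_n$ are uniformly $o_p(1)$.*

### Proof of Theorem 1

**Step 1: The coefficients are bounded.** By Assumption 1(iv), the vectors $P(x)$, $x\in\mathcal Y_0$, span $\mathbb R^d$. Choose a basis $P(x_1),\dots,P(x_d)$ among them. By (1),

$$
P(x_k)^\top\theta(y)=\Lambda^{-1}\big(F_{1|0}(y\mid x_k)\big),\qquad k=1,\dots,d.
$$

The right sides are continuously differentiable in $y\in K$. Hence so is $\theta$, and in particular it is bounded.

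To bound $\widehat\theta$, let $p$ be the largest degree in $P$, and fix disjoint compact intervals $I_0,\dots,I_p\subset\mathcal Y_0$ of positive length. For $b\ne0$, the polynomial $P(\cdot)^\top b$ has at most $p$ roots, so some $I_k$ contains none. By homogeneity and compactness of the unit sphere, there is $c>0$ with

$$
\max_k\min_{x\in I_k}|P(x)^\top b|\ge c\|b\|\qquad\text{for all }b. \tag{3}
$$

By (1), $0<F_{1|0}<1$ at both endpoints of $K$. Since $Y_1$ has no atoms, there are $a_-<\min K$, $a_+>\max K$, and $\eta>0$ such that each of the cells

$$
\{Y_0\in I_k,\ Y_1\le a_-\},\qquad\{Y_0\in I_k,\ Y_1>a_+\},\qquad k=0,\dots,p,
$$

has probability greater than $\eta$. By the law of large numbers, with probability tending to one, each cell contains at least $\eta n$ observations, $\widehat F_1(a_-)<F_1(\min K)$, and $\widehat F_1(a_+)>F_1(\max K)$. We work on this event from now on. On it, $\widehat Q_1(t)\in[a_-,a_+]$ throughout $\mathcal T_K$.

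Fix $y\in[a_-,a_+]$ and $b\ne0$. By (3), on some $I_k$ the polynomial $P(\cdot)^\top b$ is everywhere at most $-c\|b\|$ or everywhere at least $c\|b\|$. All summands of $L_n$ are negative. Keeping only those from the first cell over $I_k$ in the former case, and from the second in the latter, gives

$$
L_n(b,y)\le\eta\ln\max\{\Lambda(-c\|b\|),\,1-\Lambda(c\|b\|)\}.
$$

This bound tends to $-\infty$ as $\|b\|\to\infty$, while $L_n(0,y)\ge\ln\min\{\Lambda(0),1-\Lambda(0)\}$. So maximizers exist, satisfy the first-order condition, and have norm at most a constant $R$ that does not depend on $y$, $n$, or the sample. Enlarge $R$ so that $\|\theta\|\le R$ on $K$.

**Step 2: One system of equations.** Both

$$
\beta^*=\big(q_0,\,q_1,\,\theta(q_1)\big)\qquad\text{and}\qquad\widehat\beta=\big(\widehat Q_0(s),\,\widehat Q_1(t),\,\widehat\theta(\widehat Q_1(t))\big)
$$

lie in the compact convex set $B=\mathcal Y_0\times\mathcal Y_1\times\{\|b\|\le R\}$. For $\beta=(y_0,y_1,b)\in B$, define

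$$
m_\beta=\begin{pmatrix}1\{Y_0\le y_0\}\\ 1\{Y_1\le y_1\}\\ \big(\Lambda(V^\top b)-1\{Y_1\le y_1\}\big)\,w(V^\top b)\,V\end{pmatrix}.
$$

Let $M(\beta)$ be its expectation, $M_n(\beta)$ its sample mean, and $G_n=\sqrt n(M_n-M)$. The last block of $M_n$ is $-\nabla_bL_n$, and almost surely there are no ties. Together with (1), this gives

$$
M_n(\widehat\beta)=\big(\lceil ns\rceil/n,\ \lceil nt\rceil/n,\ 0\big),\qquad M(\beta^*)=(s,t,0). \tag{4}
$$

The vector $V$ is bounded, and $\Lambda$ and $w$ are locally Lipschitz. So there is a constant $C$ such that, for $\beta,\tilde\beta\in B$ with $\|\tilde\beta-\beta\|\le\varepsilon\le1$,

$$
\|m_{\tilde\beta}-m_\beta\|\le C\big(\varepsilon+1\{|Y_0-y_0|\le\varepsilon\}+1\{|Y_1-y_1|\le\varepsilon\}\big).
$$

Since the densities are bounded, the right side has $L^2$ norm $O(\sqrt\varepsilon)$ uniformly in $\beta$. Adding and subtracting it at the points of an $\varepsilon$-net of $B$ covers all coordinates of all $m_\beta$ by $O(\varepsilon^{-d-2})$ brackets of size $O(\sqrt\varepsilon)$. By the bracketing theorem, $G_n$ converges weakly to a tight zero-mean Gaussian process on $B$, and

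$$
\sup_{\beta\in B}\|G_n(\beta)\|=O_p(1),\qquad\sup_{\|\beta-\tilde\beta\|\le n^{-1/4}}\|G_n(\beta)-G_n(\tilde\beta)\|=o_p(1). \tag{5}
$$

**Step 3: The exact identity.** The last block of $M(\beta)$ is

$$
\mathrm E\Big[w(V^\top b)\,V\,\big\{\Lambda(V^\top b)-F_{1|0}(y_1\mid Y_0)\big\}\Big].
$$

By (1), the expression in braces vanishes at $\beta^*$. Write it as the integral of its derivative along the segment from $\beta^*$ to $\beta$, leaving $w(V^\top b)$ fixed. Treating the increments of $F_0$ and $F_1$ in the same way gives

$$
M(\beta)-M(\beta^*)=A(\beta,\beta^*)(\beta-\beta^*)\qquad\text{for every }\beta\in B, \tag{6}
$$

where, with $(y_{0r},y_{1r},b_r)=\tilde\beta+r(\beta-\tilde\beta)$,

$$
A(\beta,\tilde\beta)=\int_0^1\begin{pmatrix}f_0(y_{0r})&0&0\\ 0&f_1(y_{1r})&0\\ 0&-\mathrm E\big[w(V^\top b)f_{1|0}(y_{1r}\mid Y_0)V\big]&\mathrm E\big[w(V^\top b)\lambda(V^\top b_r)VV^\top\big]\end{pmatrix}dr.
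$$

This matrix is block triangular. Its diagonal blocks are positive definite, because $f_0,f_1,w,\lambda$ are positive and $V^\top v\ne0$ almost surely for each $v\ne0$. Thus $A$ is continuous and invertible on the compact set $B\times B$, so $A^{-1}$ is bounded and uniformly continuous there. Setting $\beta=\widehat\beta$ in (6) and using (4) yields

$$
\sqrt n(\widehat\beta-\beta^*)=-A(\widehat\beta,\beta^*)^{-1}\big(G_n(\widehat\beta)-\rho_n\big),\qquad\|\rho_n\|\le\sqrt{2/n},
$$

where $\rho_n=\sqrt n(M_n(\widehat\beta)-M(\beta^*))$.

By the first part of (5), the right side is $O_p(1)$ uniformly on $\mathcal T_K$. Hence $\sup\|\widehat\beta-\beta^*\|=O_p(n^{-1/2})$. The second part of (5) and the uniform continuity of $A^{-1}$ now allow us to replace $\widehat\beta$ by $\beta^*$ on the right. With $A_*=A(\beta^*,\beta^*)$, we obtain

$$
\sqrt n(\widehat\beta-\beta^*)=-A_*^{-1}G_n(\beta^*)+o_p(1)\qquad\text{uniformly on }\mathcal T_K. \tag{7}
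$$

**Step 4: The influence function.** The function $h(\beta)=\Lambda(P(y_0)^\top b)$ is twice continuously differentiable, and $\widehat u^{\mathrm{DR}}-u=h(\beta^*)-h(\widehat\beta)$. Taylor's formula on $B$ and (7) give, uniformly on $\mathcal T_K$,

$$
\sqrt n(\widehat u^{\mathrm{DR}}-u)=\nabla h(\beta^*)^\top A_*^{-1}G_n(\beta^*)+o_p(1). \tag{8}
$$

The leading term is the image of $G_n$ under a bounded linear map into $\ell^\infty(\mathcal T_K)$. By the continuous mapping theorem, it converges weakly to a tight zero-mean Gaussian process.

It remains to identify its summands. Differentiating (1) gives

$$
f_{1|0}(q_1\mid Y_0)=\lambda(V^\top\theta(q_1))\,V^\top\theta'(q_1),
$$

so the last block row of $A_*$ is $(0,\,-H(q_1)\theta'(q_1),\,H(q_1))$. Solving the triangular system from the top gives

$$
A_*^{-1}\big(m_{\beta^*}-M(\beta^*)\big)=-\big(\psi_0,\ \psi_1,\ \psi_\theta+\theta'(q_1)\psi_1\big).
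$$

Also,

$$
\nabla h(\beta^*)=\lambda\big(P(q_0)^\top\theta(q_1)\big)\,\big(P'(q_0)^\top\theta(q_1),\ 0,\ P(q_0)\big).
$$

The inner product of these two vectors is $\psi$. Hence (8) is (2), and the limit has the covariance function of $\psi$. $\qquad\blacksquare$
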